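# Nested CF-matrices and best rational approximation: the price of appending block rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frommer, Kahl and Tsolakis evaluate a rational matrix function $r(A)v$ by solving one block tridiagonal system built from a continued fraction. For Padé approximations the matrices of these systems, the CF-matrices, are nested: raising the degree only appends block rows. We ask how far this property extends to the accuracy $\rho_m$ of the best uniform rational approximation of degree $m$ to a real continuous function $f$ on an interval. We consider real CF-matrices whose blocks have degree at most one in $A$. If $\rho_m$ decays geometrically up to polynomial factors, a single continued fraction yields the accuracy $\rho_m$ for every $m$ when we keep its first $m-O(\log m)$ block rows and add $O(\log m)$ new ones. For $z^{-1/2}$ on a compact positive interval, no continued fraction achieves this with $o(\log m)$. The upper bound follows from a theorem for all $f$ with $m^7\rho_m\to0$, which needs no analyticity. If rows may only be appended, $(3+2\sqrt2+o(1))m$ rows suffice for every $f$, and $(1+o(1))m$ rows suffice under geometric or root-exponential decay. In contrast, an explicit entire function needs $(4/3-o(1))m$ rows for infinitely many $m$.

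## 1. Introduction

Let $A$ be Hermitian with spectrum in an interval $E$, and let $f$ be real and continuous on $E$. For a rational function $r$ without poles on $E$,
$$\|f(A)v-r(A)v\|_2\le\|f-r\|\,\|v\|_2,$$
where $\|\cdot\|$ is the supremum norm on $E$. If only $E$ is known, the best guarantee for degree $m$ is therefore
$$\rho_m=\min\{\|f-r\|: r \text{ real rational of degree at most } m\}.$$

Frommer, Kahl and Tsolakis [10] obtain $r(A)v$ from a linear system with a block tridiagonal CF-matrix $T_n(A)$, built from the first $n+1$ terms of a continued fraction. They observe in Section 3.2 that the degree of a Padé approximation can be raised by appending block rows and columns, so everything assembled for a lower accuracy remains in use. Padé approximations can be far from best, however. For $e^{-z}$ on $[0,\infty)$ the diagonal ones have error at least $1$, whereas $\rho_m$ decays like $9.289^{-m}$.

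Existing results on near-best interpolants mostly use nodes that depend on the degree. Beckermann, Bisch and Luce [7] give such nodes for Markov functions. Gonchar and Rakhmanov [12] reach the optimal $m$-th root rate for analytic functions with branch points; see also [5]. Bagby's nested points [4] are optimal in the $m$-th root sense for Zolotarev's problem, and hence for the square root. Greedy Thiele fractions [9, 16] are nested by construction and work very well in experiments, but we know of no bound that compares them with $\rho_m$ for general $f$.

In this paper we bound the price of nestedness from both sides, for real CF-matrices with blocks of degree at most one. Suppose first that the last few block rows may be replaced. If $\rho_m$ decays geometrically up to polynomial factors, then $O(\log m)$ replaced and additional rows suffice for the accuracy $\rho_m$. For $z^{-1/2}$ on a compact positive interval this order is necessary, whatever the coefficients. The upper bound rests on a theorem on nested rational interpolation that also covers singular functions. If no row may be replaced, the worst-case price over all continuous functions is a constant factor between $4/3$ and $3+2\sqrt2$.

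The lower bound for $z^{-1/2}$ is related to a problem of Erdős on polynomials with nested zeros on the unit circle, studied by Wagner [20] and Beck [6]. The device of evaluating a Fejér mean of the potential at the next zero is not ours. We recall it from an argument of 2026 on that problem, attributed to Korsky in [8]. Here we must also handle fractions that need not interpolate $f$, and freely chosen final rows.

Section 2 collects the algebra of continued fractions. Section 3 proves the interpolation theorem, and Section 4 turns it into CF-matrices. Section 5 contains the lower bounds, and Section 6 gives examples.

## 2. Continued fractions and nested CF-matrices

Throughout, $E$ is a nondegenerate compact interval or a closed half-line. The function $f$ is real, continuous and not rational on $E$, with a finite limit at infinity if $E$ is unbounded. Thus $\rho_m>0$.

A *fraction* is a finite or infinite continued fraction
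$$g=b_0+\cfrac{c_1}{b_1+\cfrac{c_2}{b_2+\cdots}}$$
in which each $b_i$ is a real polynomial of degree at most one, and each $c_i\ne0$ is a product of two such polynomials. These are the fractions whose CF-matrices are real and have blocks of degree at most one. A finite fraction has *length* $n$ if it ends with $b_n$. With
$$\mathsf B(b)=\begin{bmatrix}b&1\\1&0\end{bmatrix},\qquad \mathsf C(c)=\begin{bmatrix}1&0\\0&c\end{bmatrix},$$
the usual three-term recursion reads
$$\mathsf M_n=\begin{bmatrix}p_n&p_{n-1}\\q_n&q_{n-1}\end{bmatrix}=\mathsf B(b_0)\mathsf C(c_1)\mathsf B(b_1)\cdots\mathsf C(c_n)\mathsf B(b_n).$$
We have $\deg p_n\le n+1$, $\deg q_n\le n$ and $\det\mathsf M_n=\pm c_1\cdots c_n$. By [10, Section 3], $p_n=\det T_n$, and the CF-system computes $r_n(A)v$ with $r_n=q_n/p_n$.

For $k<n$, let $(\hat p,\hat q)$ be the pair $(p,q)$ of the tail $b_{k+1},c_{k+2},\dots,b_n$. Then $\deg\hat p\le n-k$, $\deg\hat q\le n-k-1$, and
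$$\begin{bmatrix}p_n\\q_n\end{bmatrix}=\mathsf M_k\mathsf C(c_{k+1})\begin{bmatrix}\hat p\\\hat q\end{bmatrix},\qquad p_kq_n-q_kp_n=\pm c_1\cdots c_{k+1}\,\hat q.\tag{2.1}$$

**Definition 2.1.** A fraction of length $n$ is *$m$-accurate* if $p_n$ has no zero in $E$ and $\|f-r_n\|\le\rho_m$. Let $g$ be an infinite fraction.

- $N_g(m)$ is the least $n$ such that the truncation of $g$ to length $n$ is $m$-accurate, or $\infty$ if there is none.
- $D_g(m)$ is the least $d\ge0$ for which some $m$-accurate fraction of length between $m-d$ and $m+d$ has the same coefficients $b_i,c_i$ as $g$ for all $i\le m-d$.

So $N_g$ measures the cost when rows are only appended, and $D_g$ measures it when the last rows may be replaced. The condition on $p_n$ makes $T_n(A)$ nonsingular whenever the spectrum of $A$ lies in $E$.

We use Thiele's interpolation process [18], two nodes at a time. Let $F$ be a real function on a set $Y\subset\mathbb R$, and put $e_k=q_k-Fp_k$, so that $e_{-1}=-F$. In step $0$, choose $y_0\in Y$ with $F(y_0)\ne0$, and set $b_0=1/F(y_0)$ and $c_1=z-y_0$. In step $k\ge1$, choose two points $y_k,y_k'\in Y$ at which $e_{k-1}\neq0$. Determine $b_k$ so that $e_k=b_ke_{k-1}+c_ke_{k-2}$ vanishes at both, and set $c_{k+1}=(z-y_k)(z-y_k')$.

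By induction, $p_k$ and $q_k$ have degree at most $k$, and $e_k$ vanishes at the $2k+1$ distinct zeros of $\omega_k=c_1\cdots c_{k+1}$.

**Lemma 2.2.** *Let $P,Q$ be coprime real polynomials of degree at most $N$, with $Q\ne0$.*

*(i) There is a fraction of length at most $N$ with $(p,q)=\lambda\,(P,Q)$, such that the polynomial $\lambda$ and all $c_i$ have no zeros in $E$.*

*(ii) Suppose that Thiele's process for $f$ has been run up to step $k$, and that $Q/P$ has degree greater than $k$ and interpolates $f$ at the zeros of $\omega_k$. Then $b_0,\dots,b_k,c_{k+1}$ can be continued by a tail of length at most $N-k$ so that $(p,q)=\lambda\,(P,Q)$. The polynomial $\lambda$ and the partial numerators within the tail have no zeros in $E$.*

*Proof.* (i) If $P=0$, take $b_0=0$. Otherwise run the process for $F=Q/P$ with points outside $E$. It can be continued until $Pq_k-Qp_k$ vanishes identically. This polynomial has degree at most $N+k$ and has $2k+1$ zeros, so the process stops with $k\le N$. Then $(p_k,q_k)=\lambda(P,Q)$, and $\lambda$ divides $\det\mathsf M_k$.

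(ii) The solution of $\mathsf M_k\mathsf C(c_{k+1})(\hat p,\hat q)^{\mathsf T}=(P,Q)^{\mathsf T}$ is
$$\hat p=\pm\frac{Pq_{k-1}-Qp_{k-1}}{\omega_{k-1}},\qquad \hat q=\pm\frac{p_kQ-q_kP}{\omega_k},$$
where $\omega_{-1}=1$. By the interpolation conditions, these are polynomials of degree at most $N-k$. They are coprime because $P$ and $Q$ are, and $\hat q\ne0$ because $Q/P\neq r_k$. Apply (i) to them. ∎

A tail can be undone by reflecting it, as in the classical folding of continued fractions [15].

**Lemma 2.3.** *Let $G=\mathsf B(b_0)\mathsf C(c_1)\cdots\mathsf C(c_j)\mathsf B(b_j)$. Then*
$$G\;\mathsf B(0)\;\mathsf B(-b_j)\mathsf C(c_j)\cdots\mathsf C(c_1)\mathsf B(-b_0)\;\mathsf B(0)=c_1\cdots c_j\,I .$$

*Proof.* With $J=\mathsf B(0)$ we have $J^2=I$, $J\mathsf B(-b)J=\mathsf B(b)^{-1}$ and $J\mathsf C(c)J=c\,\mathsf C(c)^{-1}$. ∎

We call the left-hand side the *fold* of $G$. Reading $\mathsf C(1)$ between adjacent factors $\mathsf B$, it is a piece of a fraction that occupies $2j+4$ rows.

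## 3. Nested rational interpolation

In this section we assume $n^7\rho_n\to0$ and define, for $m\ge1$,
$$\nu(m)=\min\{n\ge1:\ 10^6\,l^7\rho_l\le\rho_m\ \text{ for all } l\ge n\}.$$
Thus $\nu$ is nondecreasing and $\nu(m)>m$. The constants are not optimized. Real Möbius maps preserve degrees, so we may take $E=[-1,1]$.

### 3.1. Hankel operators

As in [19], we substitute $z=(w+w^{-1})/2$ and regard functions on $E$ as even functions on the unit circle. All functions on the circle, including those in $H^\infty$ and all Blaschke products, are taken with real Fourier coefficients. We write $\phi\equiv\psi$ if $\phi-\psi\in H^\infty$.

Let $\Gamma_\phi=(\hat\phi_{-i-j-1})_{i,j\ge0}$ be the Hankel operator of $\phi$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. For continuous $\phi$, the theorem of Adamjan, Arov and Kreĭn [2], [14, Chapter 4] states that
$$\sigma_{k+1}(\Gamma_\phi)=\min\|\phi-h/\beta\|,\tag{3.1}$$
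where $h\in H^\infty$ and $\beta$ is a Blaschke product of degree at most $k$. The minimizer $h/\beta$ is unique, so the restriction to real coefficients loses nothing.

For a Blaschke product $B$ with zeros $a_1,\dots,a_n$, let $K(B)$ be the space of bounded even functions $u$ with $Bu\in H^\infty$. Comparing Fourier coefficients shows that
$$K(B)=\Big\{p(z)\Big/\prod_{i=1}^n(1-2a_iz+a_i^2):\ \deg p\le n\Big\}.$$
Let $S_l$ be the best approximation to $f$ of degree at most $l$. Let $B_l$ be the Blaschke product whose zeros are the poles of $S_l$ in $|w|<1$. Then $S_l\in K(B_l)$ and $\deg B_l\le l$. Finally, put
$$\mathcal P\phi=\hat\phi_0+\sum_{j\ge1}\hat\phi_{-j}(w^j+w^{-j}).$$
This operator leaves even functions unchanged. The following estimate is a form of a standard bound in model reduction [11].

**Lemma 3.1.** *If $B\phi\in H^\infty$ and $\deg B\le n$, where $n\ge1$, then $\mathcal P\phi\in K(B)$, $\mathcal P\phi\equiv\phi$ and $\|\mathcal P\phi\|\le5n\|\phi\|$.*

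*Proof.* The operator $\Gamma_\phi$ vanishes on $BH^2$, so its trace norm is at most $n\|\phi\|$. The trace norm bounds the absolute sum of the diagonal and that of the first superdiagonal. Together these contain all $\hat\phi_{-j}$ with $j\ge1$, which gives the norm bound. The other two claims follow because $\mathcal P\phi-\phi$ is bounded and has no negative Fourier coefficients. ∎

We will correct $S_N$ to $(S_N+\xi)/(1-\eta)$ with $\xi,\eta\in K(B_N)$. To first order, this adds $\xi+f\eta$. The next lemma finds $2j$ directions that remain available as such corrections for *all* sufficiently large $N$.

**Lemma 3.2.** *There are subspaces $U_j\subset C(E)$ with $\dim U_j=2j$ and the following property. If $1\le j\le m$, $N=\nu(m)$ and $u\in U_j$, then there are $\xi,\eta\in K(B_N)$ with*
$$\|\eta\|\le\frac{400N^2}{\rho_m}\|u\|,\qquad \|u-\xi-f\eta\|\le\frac{\|u\|}{50N^5}.$$

*Proof.* Fix $j$, and put $n=\nu(j)$, $S=S_n$, $B=B_n$ and $n'=\deg B$.

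*Step 1: a singular value bound.* Let $h_0/\beta_0$ attain (3.1) for $\phi=S$ and $k=j$. By Lemma 3.1, $\mathcal P(h_0/\beta_0)$ has degree at most $j$ and lies within $10n\,\sigma_{j+1}(\Gamma_S)$ of $S$. Since $\|f-S\|\le\rho_j/2$, we obtain
$$\sigma_{j+1}(\Gamma_S)\ge\rho_j/(20n).$$
In particular, $n'>j$.

*Step 2: a Bézout identity.* The function $\psi=BS\in H^\infty$ has no zero in common with $B$. Choose a polynomial $\psi^\#$ with $\psi\psi^\#-1\in BH^\infty$. Multiplication by $\psi$ and by $\psi^\#$ induces mutually inverse operators on the $n'$-dimensional Hilbert space $H^2/BH^2$. Their singular values are the nonzero singular values of $\Gamma_S$ and of $\Gamma_{\psi^\#/B}$, respectively. Hence
$$\sigma_{n'-j}(\Gamma_{\psi^\#/B})=1/\sigma_{j+1}(\Gamma_S).$$
By (3.1), there are $h_1\in H^\infty$ and a Blaschke product $\beta$ of degree at most $n'-j-1$ such that $h=\beta\psi^\#-Bh_1$ satisfies $\|h\|\le20n/\rho_j$. Moreover, $hS\equiv\beta/B$. Thus
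$$\beta/B=hS+h_2,\qquad h_2\in H^\infty.$$
For $l\ge n$, put $\phi_l=hS_l+h_2$. Then $B_l\phi_l\in H^\infty$, $\phi_n=\beta/B$ and $\|\phi_l\|\le1+2\rho_n\|h\|\le2$.

*Step 3: the space $U_j$.* Consider the functions $v\in K(B^2)$ for which $a=B^2v/\beta^2$ belongs to $H^\infty$. They form a space of dimension at least $2n'+1-2\deg\beta\ge2j$. Let $W$ be a subspace of dimension $2j$. For $v\in W$ we have $\|a\|=\|v\|$, and we set
$$v_l=\mathcal P(\phi_l^2a),\qquad l\ge n,$$
so that $v_n=v$.

Now let $m\ge j$ and $N=\nu(m)$. Then $N\ge n$ and $\|h\|\le20N/\rho_m$. For $N\le l\le l'\le2l$, Lemma 3.1 with the Blaschke product $B_l^2B_{l'}^2$ gives
$$\|v_{l'}-v_l\|\le30l\cdot8\rho_l\|h\|\,\|v\|\le4.8\cdot10^{-3}\,N\,l^{-6}\|v\|.$$
Summing over $l=N,2N,4N,\dots$ shows that $v_l$ has a uniform limit $v_\infty$, and that
$$\|v_\infty-v_N\|\le\|v\|/(200N^5).$$
The case $m=j$ yields $\|v\|\le2\|v_\infty\|$. So $U_j=\{v_\infty:v\in W\}$ has dimension $2j$.

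*Step 4: the correction.* For $u=v_\infty$, put $\eta=\mathcal P(\phi_Nha)$ and $\xi=v_N-S_N\eta$. By Lemma 3.1, $\eta\in K(B_N)$ and $\|\eta\|\le10N\|h\|\|v\|\le400N^2\|u\|/\rho_m$. The function $\xi$ is even, and
$$B_N\xi\equiv B_N\phi_N^2a-B_NS_N\phi_Nha=B_N\phi_Nh_2a\equiv0 .$$
Hence $\xi\in K(B_N)$. Finally,
$$\|u-\xi-f\eta\|\le\|v_\infty-v_N\|+\rho_N\|\eta\|\le(10^{-2}+4\cdot10^{-4})N^{-5}\|u\|.\qquad∎$$

### 3.2. Choice of the nodes

We need one result of Lyons [13, Theorems 6.2 and 7.1]. Let $\Omega$ be countable, and let $H\subset H'$ be closed subspaces of $\ell^2(\Omega)$. Then the determinantal probability measure of $H$ is stochastically dominated by that of $H'$. By Strassen's theorem, the two random sets can be coupled so that the first is contained in the second.

**Lemma 3.3.** *Let $U_j\subset C(E)$ have dimension $2j$, for $j\ge1$. There are distinct points $x_1,x_2,\ldots\in(-1,1)$ with the following property. For every $m$ and all real $d_1,\dots,d_{2m}$, there are $u_j\in U_j$, $1\le j\le m$, with*
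$$\sum_{j\le m}u_j(x_i)=d_i\quad(i\le2m),\qquad \sum_{j\le m}\|u_j\|\le24m^5\max_i|d_i|.$$

*Proof.* Choose a set $F_j\subset(-1,1)$ of $2j$ points at which the collocation determinant of a basis of $U_j$ has at least half its maximal modulus. By Cramer's rule, $\|u\|\le2\sum_{x\in F_j}|u(x)|$ for $u\in U_j$. Let $\mu$ be the probability measure obtained by giving weight $1/(j(j+1))$ to the uniform distribution on $F_j$. Then
$$\|u\|\le6j^2\|u\|_{L^2(\mu)},\qquad u\in U_j.$$
Since $\dim U_j=2j$, we can successively choose an orthonormal sequence in $L^2(\mu)$ with $\varphi_{2j-1},\varphi_{2j}\in U_j$.

For a set $X$ of $2m$ points, let $V_X=(\varphi_i(x))_{x\in X,\,i\le2m}$. The determinantal measure of the span of $\varphi_1,\dots,\varphi_{2m}$ is
$$\Pr(X)=(\det V_X)^2\prod_{x\in X}\mu(x).$$
By Lyons' theorem, there is a random chain $X_1\subset X_2\subset\cdots$ with these marginal distributions.

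The Lagrange function $\ell_x$ of $x\in X$ satisfies $|\ell_x(y)|=|\det V_{X'}/\det V_X|$, where $X'$ arises from $X$ by replacing $x$ with $y$. Summing over $X'$ instead of $X$, as is usual in volume sampling, we get
$$\mathbb E\|V_{X_m}^{-1}\|_F^2=\mathbb E\sum_{x\in X_m}\|\ell_x\|_{L^2(\mu)}^2\le\sum_{X'}\Pr(X')\sum_{y\in X'}\sum_x\mu(x)=2m.$$
Thus $\sum_m\|V_{X_m}^{-1}\|_F^2/(2m^2(m+1))$ has expectation at most one. Some realization therefore has $\|V_{X_m}^{-1}\|_F\le2m^{3/2}$ for all $m$. Number its points so that $X_m=\{x_1,\dots,x_{2m}\}$. The coefficients of the interpolant then have $\ell^1$ norm at most $4m^{5/2}\max|d_i|$, and $\|\varphi_i\|\le6m^2$ for $i\le2m$. ∎

**Theorem 3.4.** *Assume $n^7\rho_n\to0$. There are distinct points $x_1,x_2,\ldots$ in the interior of $E$ with the following property. For every $m\ge1$, some real rational function $R_m$ of degree at most $\nu(m)$ interpolates $f$ at $x_1,\dots,x_{2m}$ and satisfies*
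$$\|f-R_m\|\le60\,m^5\rho_{\nu(m)}<\rho_m .$$

*Proof.* Apply Lemma 3.3 to the spaces of Lemma 3.2, and put $N=\nu(m)$. Given data with $\max|d_i|\le1$, the two lemmas provide $\xi,\eta\in K(B_N)$ with
$$\|\eta\|\le9600N^7/\rho_m,\qquad\|\xi+f\eta\|\le25m^5,\qquad|(\xi+f\eta)(x_i)-d_i|\le\tfrac12 .$$
Repeating this for the residuals and summing the geometric series matches the data exactly, with the first two bounds doubled.

Take $d_i=(f-S_N)(x_i)$, so that $|d_i|\le\rho_N$. After scaling, we have $\|\eta\|\le0.02$ and $\|\xi+f\eta\|\le50m^5\rho_N$. The function $R_m=(S_N+\xi)/(1-\eta)$ is a quotient of two elements of $K(B_N)$, so its degree is at most $N$. Its error
$$f-R_m=\frac{f-S_N-(\xi+f\eta)}{1-\eta}$$
vanishes at the nodes and obeys the stated bound. ∎

## 4. Near-best CF-matrices

### 4.1. Replacing the last rows

**Theorem 4.1.** *Assume $n^7\rho_n\to0$. There is an infinite fraction $g$ with*
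$$D_g(m)\le\nu(m)-m+1\qquad\text{for all }m\ge1 .$$

*Proof.* Run Thiele's process for $f$ on the nodes of Theorem 3.4, always taking the admissible nodes of smallest index. If it cannot be continued, complete $g$ arbitrarily.

Fix $m$, write $R_m=Q/P$ in lowest terms, and put $N=\nu(m)$ and $k=2m-N-1$. Since $\|f-R_m\|<\rho_m$, the degree of $R_m$ exceeds $m$, and $m>k$. If $k<0$, Lemma 2.2(i) gives the claim, so let $k\ge0$.

We show by induction that steps $0,\dots,k$ can be carried out and use only $x_1,\dots,x_{2m}$. On these nodes, $Pe_{i-1}=Pq_{i-1}-Qp_{i-1}$. For $1\le i\le k$, the right-hand side is a nonzero polynomial of degree at most $N+i-1\le2m-2$. So at least two of the nodes are admissible in step $i$. For $i=0$ the polynomial is $-Q$, of degree at most $2m-1$, so at least one node is admissible.

Hence $R_m$ interpolates $f$ at all zeros of $\omega_k$. Lemma 2.2(ii) gives an $m$-accurate fraction of length between $k+1$ and $N+1$ that agrees with $g$ up to index $k$. With $d=N-m+1$, we have $k=m-d$ and $N+1=m+d$. ∎

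**Corollary 4.2.** *Suppose that, for some $\kappa>0$ and $0<\alpha\le1$,*
$$\log\rho_n=-\kappa n^\alpha+O(\log n).\tag{4.1}$$
*Then there is a fraction with $D_g(m)=O(m^{1-\alpha}\log m)$. In particular, $D_g(m)=O(\log m)$ for geometric decay.*

*Proof.* The inequality defining $\nu(m)$ holds once $\kappa(l^\alpha-m^\alpha)$ exceeds a suitable multiple of $\log l$. Hence $\nu(m)=m+O(m^{1-\alpha}\log m)$. ∎

### 4.2. Appending only

**Theorem 4.3.** *(i) For every $f$ there is a fraction with $N_g(m)\le(3+2\sqrt2)\,m+O(\log m)$.*

*(ii) Under (4.1) there is a fraction with $N_g(m)\le m+O\big(m^{1-\alpha/2}\sqrt{\log m}\big)$.*

*Proof.* (i) We use geometrically growing degrees. Let $\theta=1+\sqrt2$ and $m_i=\lceil\theta^i\rceil$, starting at an index from which the best approximations of degree at most $m_i$ are nonzero. Let $G_i$ be the fraction of Lemma 2.2(i) for the $i$-th of these approximations. Concatenate the folds of all $G_i$.

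By Lemma 2.3, the truncation at the end of $G_i$ is $m_i$-accurate. Its length is at most
$$m_i+\sum_{j<i}(2m_j+4)\le\theta^i\,\frac{\theta+1}{\theta-1}+O(i).$$
For $m_{i-1}<m\le m_i$ this gives the claim, because $\theta(\theta+1)/(\theta-1)=3+2\sqrt2$.

(ii) Start from a large $m_1$, and put $m_{i+1}=m_i+\lceil m_i^{1-\alpha/2}\sqrt{\log m_i}\,\rceil$. The numbers $k_i=2m_i-\nu(m_i)-1$ are then nonnegative and increasing. Take the fraction of Theorem 4.1, and let $G_i$ be the tail used there for $m_i$. Its length is $O(m_i^{1-\alpha}\log m_i)$. For each $i$, insert the fold of $G_i$ after the factor $\mathsf C(c_{k_i+1})$.

Each completed fold multiplies the later pairs $(p,q)$ by a polynomial without zeros in $E$. So the truncation at the end of $G_i$ is $m_i$-accurate. Since $i=O(m_i^{\alpha/2}/\sqrt{\log m_i})$, its length is at most
$$\nu(m_i)+1+O\big(i\,m_i^{1-\alpha}\log m_i\big)=m_i+O\big(m_i^{1-\alpha/2}\sqrt{\log m_i}\big).$$
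The gap $m_i-m_{i-1}$ is of the same order as the last term. ∎

**Remark 4.4.** Theorem 4.3 controls the truncations at the ends of the $G_i$. It makes no claim about the truncations in between.

## 5. Lower bounds

### 5.1. A constant factor for an entire function

Theorem 4.3(ii) fails without a condition on the decay of $\rho_m$, however smooth $f$ is. We use a lacunary Chebyshev series, a classical source of explicit best approximations [1].

**Theorem 5.1.** *Let $E=[-1,1]$, $\chi_k(z)=\cos(4^k\arccos z)$ and $a_k=1/(4^k)!$. For the entire function $f=\sum_{k\ge0}a_k\chi_k$, every infinite fraction $g$ satisfies*
$$\limsup_{m\to\infty}N_g(m)/m\ge4/3 .$$

*Proof.* We have $f-\sum_{j\le k}a_j\chi_j=h_k(\chi_{k+1})$, where $h_k(y)=a_{k+1}y+O(a_{k+2})$ on $[-1,1]$. Let $t_k=O(a_{k+2})$ be the midpoint of the range of $h_k$, and put
$$R_k=t_k+\sum_{j\le k}a_j\chi_j .$$
The polynomial $\chi_{k+1}$ traverses $[-1,1]$ exactly $4^{k+1}$ times. Hence $f-R_k$ attains its norm with alternating signs at $4^{k+1}+1$ points.

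Let $r$ have degree less than $3\cdot4^k$ and satisfy $\|f-r\|\le\|f-R_k\|$. The numerator of $r-R_k$ has degree less than $4^{k+1}$ and alternates weakly in sign at these points. It therefore vanishes, and $r=R_k$.

Suppose the theorem fails, and put $n_k=N_g(4^k)$. For large $k$ we then have $r_{n_k}=R_k$, and so $n_{k+1}\ge4^{k+1}-1>n_k$. The polynomial
$$R_{k+1}-R_k=a_{k+1}\chi_{k+1}+t_{k+1}-t_k$$
has $4^{k+1}$ distinct zeros $x\in E$. At each of them $\chi_{k+1}(x)=o(1)$, so $\chi_{k+2}(x)=1+o(1)$. Consequently,
$$R_{k+2}(x)-R_k(x)=a_{k+2}(1+o(1))\ne0 .$$

Apply (2.1) to the indices $n_k<n_{k+2}$. Since $p_{n_k}$ and $p_{n_{k+2}}$ have no zeros in $E$, none of these points is a zero of $c_1\cdots c_{n_k+1}$. Now apply (2.1) to $n_k<n_{k+1}$. All these points must be zeros of $\hat q$, which is nonzero and has degree less than $n_{k+1}-n_k$. Thus $n_{k+1}-n_k>4^{k+1}$. Summation gives $n_k\ge\frac43\,4^k-O(1)$, a contradiction. ∎

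### 5.2. A logarithmic loss for the inverse square root

Let $f(z)=z^{-1/2}$ on a compact interval $E\subset(0,\infty)$. In this subsection, $C$ and $c$ denote positive constants that depend only on $E$ and may change from line to line.

Let $\Pi$ be the open right half-plane and $\mathcal I=\{\sqrt z:z\in E\}$. Map an annulus $\{e^{s+it}:0<s<\gamma\}$ conformally onto $\Pi\setminus\mathcal I$, symmetrically with respect to the real axis, and write $\zeta(s,t)$ for the image point. The circle $s=0$ corresponds to $\mathcal I$, traversed twice, and $s=\gamma$ corresponds to the imaginary axis. Zolotarev's theorem, see [7, Remark 2.5], gives
$$c\,e^{-2m\gamma}\le\rho_m\le Ce^{-2m\gamma}.\tag{5.1}$$

Let $\mathcal M_s$ denote the mean over $t$. If $\Phi$ is a finite Blaschke product for $\Pi$, then $\mathcal M_s\log|\Phi|$ is convex in $s$, and it vanishes at $s=\gamma$ with slope $\deg\Phi$. Hence
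$$\mathcal M_s\log|\Phi|\ge-(\gamma-s)\deg\Phi.\tag{5.2}$$

Let $G(\zeta,\xi)=\log|(\zeta+\bar\xi)/(\zeta-\xi)|$ be the Green function of $\Pi$. For $\xi=\zeta(s,\varphi)$ it has the Fourier series
$$G(\zeta(0,t),\xi)=\gamma-s+\sum_{l\ge1}\mu_l\lambda_l(s)\cos l\varphi\,\cos lt,\tag{5.3}$$
where
$$\mu_l=\frac{2\tanh l\gamma}{l},\qquad\lambda_l(s)=\frac{\sinh l(\gamma-s)}{\sinh l\gamma}.$$
Indeed, the mean of $G(\zeta(0,t),\xi)\cos lt$ over $t$ is harmonic in $\xi$ on the annulus and vanishes at $s=\gamma$. Its $s$-derivative at $s=0$ is $-\cos l\varphi$. These conditions determine it.

Given an infinite fraction $g$, let $\xi_{2i-1},\xi_{2i}$ be square roots in $\overline\Pi$ of the zeros of $c_i$. If $\deg c_i<2$, fill up with points on the imaginary axis, for which $G=0$. We first show that these points must be well distributed, although we do not assume that $g$ interpolates $f$ anywhere.

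**Lemma 5.2.** *Let $M$ be large and $1\le d\le\log M$, and suppose $D_g(m)\le d$ for all $m\le M$. For $M^{1/7}\le k\le M/2$ there is a multiset $Y_k$ of at most $Cd$ points in $\Pi$ such that*
$$\sum_{i\le2k}G(\zeta,\xi_i)+\sum_{\xi\in Y_k}G(\zeta,\xi)\ge2k\gamma-Cd,\qquad\zeta\in\mathcal I.\tag{5.4}$$

*Proof.* Put $m=k+d$ and $m'=m+Ld$, with an integer constant $L$ fixed below. Let $(p,q)$ and $(p',q')$ belong to an $m$-accurate and an $m'$-accurate fraction as in Definition 2.1. Here primes do not denote derivatives. Both fractions agree with $g$ up to index $k$. By (2.1),
$$\Delta=pq'-qp'=c_1\cdots c_k\,\delta,\qquad\deg\delta\le CLd .$$

Let $\pi(\zeta)=p(\zeta^2)-\zeta q(\zeta^2)$. Let $\Phi$ and $\Psi$ be the Blaschke products of the zeros in $\Pi$ of $\pi(\zeta)$ and $\pi(-\zeta)$. Since $\pi$ is real, we can choose signs so that
$$\frac{\Phi}{\Psi}=\frac{\pi(\zeta)}{\pi(-\zeta)}=\frac{1-\zeta r(\zeta^2)}{1+\zeta r(\zeta^2)},\qquad r=q/p .$$
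We have $\deg\Phi+\deg\Psi\le2(m+d)+2$. By (5.1), $|\Phi|\le Ce^{-2m\gamma}$ on $\mathcal I$. Then (5.2) gives $\deg\Phi\ge2m-C$, and so $\deg\Psi\le Cd$. The maximum principle gives $|\Phi|\le Ce^{-2m(\gamma-s)}$ on the annulus. The same statements hold for $\Phi',\Psi'$ with $m'$ in place of $m$, and with constants independent of $L$.

Consider
$$\Theta=\Phi\Psi'-\Phi'\Psi=2\zeta\,\Delta(\zeta^2)\,\frac{\Psi(\zeta)\Psi'(\zeta)}{\pi(-\zeta)\pi'(-\zeta)} .$$
Its zeros in $\Pi$ are those of $\Delta(\zeta^2)$. Since $\deg(\Phi\Psi')\le2m+Cd$, (5.2) provides a point $\zeta_0$ with $s=\gamma/2$ at which $|\Phi\Psi'|\ge e^{-m\gamma-Cd}$. At the same point, $|\Phi'\Psi|\le Ce^{-m\gamma-Ld\gamma}$. Fixing $L$ large enough, we get
$$|\Theta(\zeta_0)|\ge e^{-m\gamma-Cd}.$$

The function $\log(Ce^{-2m(\gamma-s)}/|\Theta|)$ is nonnegative and superharmonic on the annulus, and it is at most $Cd$ at $\zeta_0$. Harmonic measure at $\zeta_0$ has density at least $c$ on the outer circle. Hence $\mathcal M_\gamma\log|\Theta|\ge-Cd$.

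Write $\Theta=\Phi_0O$, where $\Phi_0$ is the Blaschke product of the zeros of $\Theta$ in $\Pi$. The function $\log(2/|O|)$ is nonnegative and harmonic in all of $\Pi$. Its means $\mathcal M_s$ are therefore independent of $s$, and they are at most $Cd$. By Harnack's inequality, the function itself is at most $Cd$ on $\mathcal I$. Thus $|\Phi_0|\le e^{-2m\gamma+Cd}$ on $\mathcal I$. This is (5.4), with $Y_k$ the zeros of $\delta(\zeta^2)$ in $\Pi$. ∎

**Theorem 5.3.** *Let $f(z)=z^{-1/2}$ on a compact interval $E\subset(0,\infty)$. There are $c>0$ and $M_0$, depending only on $E$, such that every infinite fraction $g$ satisfies*
$$\max_{m\le M}D_g(m)\ge c\log M\qquad\text{for all }M\ge M_0 .$$

*Proof.* Let $d=\max\{1,\max_{m\le M}D_g(m)\}$. We may assume $d\le\log M$. Write $\xi_i=\zeta(s_i,\varphi_i)$. Let $u_k(t)\ge0$ be the difference of the two sides of (5.4) at $\zeta(0,t)$. By (5.3), its mean is at most $Cd-\sum_{i\le2k}s_i$. Hence
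$$\sum_{i\le2k}s_i\le Cd,\tag{5.5}$$
and all Fourier coefficients of $u_k$ are at most $Cd$ in modulus.

*Step 1: an energy.* Put $H=\lfloor M^{1/3}\rfloor$. On $\mathbb R^{H-1}$ use the inner product
$$\langle x,y\rangle=\sum_{l=1}^{H-1}(1-l/H)\,\mu_l\,x_ly_l,$$
with norm $|\cdot|$. For $\xi=\zeta(s,\varphi)$, let $a(\xi)=(\lambda_l(s)\cos l\varphi)_{l}$, and put
$$Z_k=\sum_{i\le2k}a(\xi_i),\qquad y_k=\sum_{\xi\in Y_k}a(\xi).$$
The $l$-th cosine coefficient of $u_k$ is $\mu_l(Z_k+y_k)_l$. Since $\mu_l$ is comparable to $1/l$, we obtain
$$|y_k|^2\le Cd^2\log H,\qquad|Z_k|^2\le CH^2d^2.\tag{5.6}$$

With $\lambda_0(s)=1-s/\gamma$, the numbers $\lambda_{|l|}(s)$ are the Fourier coefficients of a nonnegative measure, namely harmonic measure on the inner circle. Convolve $u_k\ge0$ with this measure and with the Fejér kernel of order $H$, and evaluate at $\varphi$. This gives
$$\langle Z_k+y_k,a(\xi)\rangle\ge-Cd\qquad\text{for every }\xi\in\overline\Pi.\tag{5.7}$$

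*Step 2: blocks of rows.* The points of $Y_k$ may lie close to the next few $\xi_i$, so we advance by many rows at a time. Put $\tau=\lfloor M^{1/6}\rfloor$ and $J=\lfloor M/(2\tau)\rfloor$. For $1\le j<J$, let $V_j=Z_{(j+1)\tau}-Z_{j\tau}$, which is a sum of $2\tau$ vectors $a(\xi_i)$. By (5.6) and (5.7),
$$
\begin{aligned}
|Z_{(j+1)\tau}|^2-|Z_{j\tau}|^2&=2\langle Z_{j\tau}+y_{j\tau},V_j\rangle-2\langle y_{j\tau},V_j\rangle+|V_j|^2\\
&\ge\tfrac12|V_j|^2-Cd\tau-Cd^2\log H .
\end{aligned}\tag{5.8}
$$

*Step 3: each block has large energy.* Let $V_j^0$ arise from $V_j$ by replacing every $\lambda_l(s_i)$ with $1$. Since $0\le1-\lambda_l(s)\le Cls$, (5.5) gives
$$\sum_j|V_j-V_j^0|^2\le CH^2d^2.\tag{5.9}$$
The entries of $V_j^0$ are $v_l=\frac12\sum_\psi e^{il\psi}$, where $\psi$ runs over the $4\tau$ angles $\pm\varphi_i$ of the block. The Fejér kernel of order $n$ is nonnegative and equals $n$ at the origin. Keeping only the diagonal terms in the resulting double sum, we get
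$$\sum_{|l|<n}(1-|l|/n)\,v_l^2\ge\tau n .$$
As $v_0=2\tau$, it follows that $\sum_{1\le l<n}v_l^2\ge\tau n/4$ for $n\ge8\tau$. Using $\frac1l-\frac1H=\sum_{n=l+1}^H\frac1{n(n-1)}$, we find
$$|V_j^0|^2\ge c\sum_{n=8\tau}^H\frac{\tau}{n-1}\ge c\,\tau\log M.\tag{5.10}$$

*Step 4: summation.* Sum (5.8) over $j$, and use $|V_j|^2\ge\frac12|V_j^0|^2-|V_j-V_j^0|^2$. Together with (5.6), (5.9) and (5.10), this gives
$$CH^2d^2\ge(J-1)\big(c\,\tau\log M-Cd\tau-Cd^2\log M\big).$$
Here $(J-1)\tau\ge M/4$, $H^2d^2=o(M)$ and $d^2\log M=o(\tau)$. Division by $(J-1)\tau$ yields $d\ge c\log M$ for large $M$. ∎

**Remark 5.4.** By (5.1), an $m$-accurate fraction has length at least $m-C$. Hence $D_g(m)\le\max\{N_g(m)-m,\,C\}$, and the bound of Theorem 5.3 also holds for $N_g(m)-m$.

## 6. Examples

The first two examples are the functions used in the experiments of [10].

**Example 6.1 (Exponential function).** For $e^{-z}$ on $[0,\infty)$, Aptekarev [3] proved $\rho_m\sim2\,\chi^{m+1/2}$ with $\chi=1/9.28903\ldots$, so (4.1) holds with $\alpha=1$. One fraction therefore reaches the accuracy $\rho_m$ with $D_g(m)=O(\log m)$. Another reaches it by appending only, with $m+O(\sqrt{m\log m})$ rows. Both are real, and both work for every positive semidefinite $A$, regardless of its norm.

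**Example 6.2 (Inverse square root).** For $z^{-1/2}$ on a compact positive interval, (5.1), Corollary 4.2 and Theorem 5.3 combine to
$$\min_g\max_{m\le M}D_g(m)=\Theta(\log M).$$
A single fraction attains this order for all $M$.

**Example 6.3 (Fractional powers).** For $z^a$ on $[0,1]$ with $0<a<1$, Stahl [17] proved $\rho_m\sim4^{1+a}\sin(\pi a)\,e^{-2\pi\sqrt{am}}$. The same errors occur for $z^{-a}$ on $[1,\infty)$. Despite the singularity at the endpoint, we obtain fractions with $D_g(m)=O(\sqrt m\log m)$ and with $N_g(m)\le m+O(m^{3/4}\sqrt{\log m})$, respectively.

## 7. Conclusion and Outlook

The nestedness of CF-matrices for Padé approximations extends to the accuracy of best rational approximation, but not for free. Under geometric decay, $O(\log m)$ replaced and additional block rows suffice, and the inverse square root shows that this order cannot be lowered. When rows may only be appended, the relative overhead tends to zero under (4.1), whereas an entire function can force a factor of $4/3$.

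Two gaps remain for pure appending. For $z^{-1/2}$, our bounds on the overhead have the orders $\log m$ and $\sqrt{m\log m}$. For arbitrary continuous functions, the worst-case factor is only located between $4/3$ and $3+2\sqrt2$. Moreover, our upper bounds are existence results. They give no efficient way to compute the nodes and no bound on the condition numbers of the CF-matrices. It would be interesting to know whether a greedy choice of nodes obeys a bound like that of Theorem 3.4.
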